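# Loss of Synchronization in LDGM-based Iterative Quantization with Decimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The density-evolution analysis of low-density generator-matrix (LDGM) quantizers compares decimation with belief propagation (BP) marginals to decimation with exact marginals, both driven by the same random numbers. The known synchronization conditions control one step, assuming that all earlier steps agree. This paper asks whether the two outputs are nearly equal. We consider binary symmetric source coding problems with bounded log-likelihood ratios, and bounded-degree ensembles with variable degree $d_b\ge3$ that satisfy those conditions. We prove that if the sum of absolute posterior covariances grows exponentially with distance at some stage of decimation, then the outputs differ in a fraction of the information bits that is bounded below uniformly in the iteration count. The same holds with any local algorithm in place of BP decimation. Agreement therefore requires a rate of at least $(1-1/d_b)\theta$, where $\theta$ is the mean absolute bias of the priors. We also give a sufficient condition for agreement, which locates the threshold exactly for checks of degree two. In particular, in the non-reconstruction regime, random-order sequential sampling of the free Ising model on the $d$-regular tree is determined by its random numbers if and only if $(d-1)\tanh\beta\le1$.

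## I. Introduction

LDGM codes encoded by BP and decimation come very close to the rate-distortion limit in experiments [2], [3]. Their analysis is difficult because each decision changes the input to all later ones. For polar codes the marginals are exact, and the encoder can be compared directly with the test channel [4]. On sparse graphs, the usual approach since [5] is to analyze an ideal process that decimates with exact marginals.

Wang, He and Jiang [1] formalized this approach for LDGM quantization. They run the ideal *true probabilistic quantizer* (TPQ) and the practical *BP probabilistic quantizer* (BPPQ) on the same random numbers. They then give conditions, checkable by density evolution (DE), under which BP is asymptotically exact in a step if all earlier steps have followed the TPQ. They note that the effect of earlier errors is left unanalyzed. For random XORSAT, where every message is either sure or unknown, the two processes have since been coupled rigorously [6]. For general distributions, Huang, Li and Montanari [7] show that an analogous one-step condition makes the relative entropy per symbol small. That is a statement about output laws, and does not compare individual runs.

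We ask whether the synchronization conditions actually keep the two quantizers synchronized. There is reason to expect so. Nam, Sly and Zhang [8] studied a soft version of decimation for the free Ising model on the $d$-regular tree, in which the spins are revealed gradually through Gaussian noise. For large $d$, they showed that the driving noise determines the spins well beyond the uniqueness threshold. This has recently been extended to the whole non-reconstruction range $(d-1)\tanh^2\beta\le1$ for all $d\ge3$ [9]. On the other hand, [8, Sec. 1.2] observes heuristically that disagreements may proliferate under the hard updates of Glauber dynamics.

We show that for hard decimation the answer is in general negative. Under the boundedness and degree assumptions of Section II and the synchronization conditions, we obtain the following results.

- If the absolute posterior covariances have growth rate $\Lambda(s)>1$ at some stage $s$, no local algorithm reproduces all but an arbitrarily small fraction of the TPQ's bits, even when given its random numbers (Theorem 8).
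- A companion condition guarantees that the BPPQ does so (Theorem 9). For checks of degree two, the two conditions give a sharp threshold (Theorem 10).
- For the Ising model, hard decimation fails to be determined by its random numbers throughout the interval between the uniqueness and reconstruction thresholds, where Gaussian observation succeeds (Theorem 11). As in Tsirelson's example [10], the solution of the driving equations is not a function of the noise.
- Staying synchronized requires $R\ge(1-1/d_b)\theta$ (Theorem 12). For Hamming distortion, this is the time-sharing rate up to the factor $1-1/d_b$.

These results concern the agreement of the outputs. They do not say that the BPPQ has larger distortion.

The mechanism is as follows. A change of size $x$ in a marginal flips a decision with probability of order $|x|$, so absolute covariances matter, rather than squared ones. When they are not summable, disagreements of density $\delta$ create new ones at a rate $\delta^{1-\gamma}$ with $\gamma>0$. An arbitrarily small $\delta$ then grows to a fixed size in bounded time. A proof must exclude cancellation between disagreements, their clustering, and their concentration on nodes with little influence.

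Section II states the problem, and Section III develops the tree quantities. Section IV removes these three obstacles and proves the theorems, and Section V concludes. The longer auxiliary proofs are in the Appendix.

*Notational conventions*: Variable nodes are denoted by $i,j$ and check nodes by $c$. The length of a path is its number of checks. The letters $C$ and $\kappa$ denote large and small positive constants, which may change between occurrences. We write $A\asymp B$ for $\kappa B\le A\le CB$. The function $\phi(x)=x(1+\ln(1/x))$ is increasing and concave on $[0,1]$.

## II. Problem Formulation

### A. The Two Quantizers

We take a binary symmetric source coding problem in the sense of [1]. The test channel $p(u|y)\propto e^{-td(u,y)}$ has distortion $D_0(t)$ and mutual information (MI) $R_0(t)$. The codewords are $\mathbf u=\mathbf bG\oplus\mathbf a$, where $\mathbf a$ is a scrambling sequence. The $N\times n$ matrix $G$, with $N/n\to R$, is uniform subject to having $d_b$ ones per row and a limiting fraction $v_d$ of its ones in columns of weight $d$. Put
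$$f(x)=\sum_d v_dx^{d-1},\qquad\text{so that}\qquad\int_0^1f(x)\,dx=\frac1{Rd_b}.\tag{1}$$
Define the spins and couplings
$$\sigma_i=(-1)^{b_i},\qquad J_c=(-1)^{a_c}\tanh\frac{t\,[d(1,y_c)-d(0,y_c)]}2,$$
and let $\sigma_{\partial c}$ be the product of the spins adjacent to check $c$. The following is assumed throughout.

**(A)** We have $d_b\ge3$, and the check degrees are bounded and at least 2. Moreover $|J_c|\le\bar\theta<1$ and $\theta\triangleq\mathrm E|J_c|>0$.

The conditions on $J_c$ hold for Hamming distortion and for binary mean-square error (MSE) quantization at any finite $t>0$.

The TPQ samples first $\mathbf a$ and then $\mathbf b$, bit by bit, from the distribution proportional to $\prod_c(1+J_c\sigma_{\partial c})$. A bit is set to 0 when its own uniform random number is below the conditional probability of 0. The number used for $b_i$ is $\omega_i$. The BPPQ uses the same numbers, with probability $1/2$ for each bit of $\mathbf a$. For $b_i$ it uses the result of $L$ BP iterations, started from uninformative messages and given its own earlier decisions.

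Since the ensemble is invariant under permutations, we may give the variable nodes i.i.d. uniform times $\tau_i\in[0,1]$ and decimate them in increasing order. From now on $\sigma$ and $J$ refer to the TPQ. The *data at time $s$* consist of the graph, $J$, all the times, and the spins with $\tau_i<s$. We write $\mathrm{Cov}_s$ for covariance given these data.

The DE conditions of [1, Sec. IV-D] read as follows.

**(S)** For each fraction $s\in[0,1]$ of decimated bits, DE started from uninformative messages and from sure messages gives the same limiting extrinsic MI. At $s=0$ this limit is zero.

We use three facts from [1, Sec. IV].

- **(F1)** The spins are uniform and independent of $G$. The variables $J_c\sigma_{\partial c}$ are i.i.d. and independent of $(G,\sigma)$. Given $\sigma$, the coupling $J_c$ has density $1+J_c\sigma_{\partial c}$ with respect to its marginal law, which is symmetric about zero. Messages on a tree have the same symmetry with respect to their reference spins.
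- **(F2)** If one symmetric message is a physically degraded version of another, their mean-square difference is at most a constant times the difference of their MIs.
- **(F3)** Under (S), the probabilities used by the TPQ for $\mathbf a$ tend to $1/2$ in mean square. The two scrambling sequences therefore differ in $o(n)$ positions on average.

### B. Tracking

*Definition 1:* Let $\Delta_L$ be the $n\to\infty$ limit of the expected fraction of information bits on which the BPPQ and the TPQ differ. The BPPQ *tracks* the TPQ if $\Delta_L\to0$ as $L\to\infty$.

*Definition 2:* A *local rule* $F$ assigns a spin to each variable node as a measurable function of its neighborhood of some fixed radius, including the marks $J,\tau,\omega$ there. Let $\Delta(F)$ be the limiting expected fraction of nodes at which $F$ differs from $\sigma$, and let $\Delta_*=\inf_F\Delta(F)$.

## III. Messages and Covariances on the Tree

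### A. The Local Limit

Let $\mathcal T$ be the usual limiting tree [11]. Its root has $d_b$ checks, each check has $d-1$ further variables with probability $v_d$, and each further variable has $d_b-1$ further checks. A non-root variable together with its descendants is a *branch*.

Equip $\mathcal T$ with spins and couplings as in (F1), and with i.i.d. times. Let $\nu_i$ be the probability that $\sigma_i=+1$ given the data at time $\tau_i$. Draw the $\omega_i$ conditionally independently, uniformly on $[0,\nu_i)$ if $\sigma_i=+1$ and on $[\nu_i,1)$ otherwise. The *message* $m(s)$ of a branch is the conditional mean of its root spin given its own data at time $s$. Put $q(s)=\mathrm E\,m(s)^2$.

**Proposition 1:** Assume (S).

1. Any fixed-radius neighborhood of a uniformly chosen variable node $j$, with the marks $\sigma,J,\tau,\omega$, converges in total variation to that of the root of $\mathcal T$. The covariances $\mathrm{Cov}_{\tau_j}(\sigma_i,\sigma_j)$ in this neighborhood converge in distribution jointly with it.
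2. The limits $\Delta(F)$ and $\Delta_L$ exist. The first is the probability that $F$ errs at the root of $\mathcal T$, and $\Delta_L\ge\Delta_*$ for every $L$.
3. The function $q$ is continuous and nondecreasing, with $q(0)=0$ and $q(1)=1$. Also $\mathrm E(m(s)-m(s'))^2=|q(s)-q(s')|$.

*Proof:* See Appendix A. ∎

The next criterion supplies ensembles that satisfy (S).

**Proposition 2:** If $\lambda_2\triangleq(d_b-1)f'(1)\,\mathrm EJ_c^2\le1$, then (S) holds. The gap between the two extrinsic MIs after $L$ iterations is at most $C\lambda_2^L$, uniformly in $s$.

*Proof:* See Appendix B. ∎

### B. Covariances along a Path

Consider a path $P=(i_0,c_1,i_1,\dots,c_r,i_r)$ in $\mathcal T$ at time $s$. Let $K_\ell$ be $J_{c_\ell}$ times the product of the messages entering $c_\ell$ from off the path. Let $x_\ell$ be the mean of $\sigma_{i_\ell}$ obtained by combining its off-path checks. By (A), $|K_\ell|$ and $|x_\ell|$ are bounded away from 1.

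Suppose that no variable of $P$ is decimated. The conditional joint law of the two end spins is then the $2\times2$ matrix $Z^{-1}D_0T_1D_1\cdots T_rD_r$, where $Z$ normalizes and
$$D_\ell=\tfrac12\begin{pmatrix}1+x_\ell&0\\0&1-x_\ell\end{pmatrix},\qquad T_\ell=\begin{pmatrix}1+K_\ell&1-K_\ell\\1-K_\ell&1+K_\ell\end{pmatrix}.$$
The covariance is four times the determinant. This gives a form of the standard product formula:
$$\mathrm{Cov}_s(\sigma_{i_0},\sigma_{i_r})=\frac1{Z^2}\prod_{\ell=1}^rK_\ell\prod_{\ell=0}^r(1-x_\ell^2).\tag{2}$$

*Definition 3:* The *weight* $W_s(P)$ is the absolute value of (2) with $x_0=x_r=0$. It is zero if an interior variable is decimated, and one for a path of length zero.

Weights are at most 1, and a single step has weight $|K_1|$. Restoring the end fields changes $Z$ by a bounded factor. So does cutting the path at a variable, since the entries of $T_\ell$ lie in $[1-\bar\theta,1+\bar\theta]$. Hence, when both ends are undecimated,
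$$|\mathrm{Cov}_s(\sigma_{i_0},\sigma_{i_r})|\asymp W_s(P).\tag{3}$$
Likewise, if an interior variable $i$ divides $P$ into $P_1$ and $P_2$, then
$$W_s(P)\asymp W_s(P_1)\,W_s(P_2)\,\mathbf 1[\tau_i\ge s].\tag{4}$$

Call a quantity *gauge invariant* if it is unchanged when a spin and its adjacent couplings are all negated. Such a quantity depends on spins and couplings only through the $J_c\sigma_{\partial c}$. By (F1), gauge-invariant functions of disjoint parts of the tree are independent. Weights are gauge invariant, and $W_s(P)$ involves neither the times nor the off-path checks of its ends. The three factors in (4) are therefore independent.

Let $\chi_r(s)$ be the expected total weight of the paths of length $r$ descending from the root of a branch.

**Proposition 3:** Assume (S), and let $s<1$. The limit $\Lambda(s)=\lim_r\chi_r(s)^{1/r}$ exists and is lower semicontinuous in $s$. Moreover $(1-s)\chi_r(s)\asymp\Lambda(s)^r$ for $r\ge1$, and
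$$\Lambda(s)\ge(d_b-1)\,\theta\,(1-q(s))\,f'(q(s)).\tag{5}$$

*Proof:* By (4), $\chi_{r+r'}\asymp(1-s)\chi_r\chi_{r'}$. Fekete's lemma, applied in both directions, gives
$$\Lambda=\sup_r\,[\kappa(1-s)\chi_r]^{1/r}=\inf_r\,[C(1-s)\chi_r]^{1/r}.$$
Each $\chi_r$ is continuous by Proposition 1. This proves everything except (5).

Fix a path with undecimated interior, and the degrees of its checks. By symmetry of the messages, the $K_\ell$ and the interior $x_\ell$ have joint density $Z$ with respect to the product of their marginal laws. Write $\mathrm E_0$ for expectation under that product. There the signs are independent and uniform, and the average of $Z$ over the signs is 1. Jensen's inequality gives
$$\mathrm EW_s(P)=\mathrm E_0\Big[\frac1Z\prod|K_\ell|\prod(1-x_\ell^2)\Big]\ge\prod\mathrm E|K_\ell|\prod\mathrm E(1-x_\ell^2).$$
Summing over paths, we obtain
$$\Lambda(s)\ge(d_b-1)\,\theta\,f'(\mathrm E|m(s)|)\,(1-s)\,\mathrm E(1-x^2),$$
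where $x$ combines $d_b-2$ checks. The message of an undecimated variable combines one more check, so $(1-s)\mathrm E(1-x^2)\ge1-q(s)$. Finally, $\mathrm E|m(s)|\ge q(s)$. ∎

## IV. Asymptotic Analysis of Tracking

### A. The Spread of Disagreements

We compare two runs $\sigma,\sigma'$ of the TPQ with the same $G,J,\tau$. They use the same $\omega_i$, except in a fixed time interval after some time $s_0$, where the second run uses fresh numbers. All covariances refer to the first run. The following bound is unaffected by cancellation between disagreements.

**Proposition 4:** Let $\Gamma$ be a set of variable nodes determined by the data at time $s_0$, and let $\mu=N^{-1}\mathrm E|\{i\in\Gamma:\sigma_i\ne\sigma_i'\}|$. Then
$$\frac1N\,\mathrm E\sum_{i\in\Gamma}\ \max_{j:\,\sigma_j\ne\sigma'_j}|\mathrm{Cov}_{\tau_j}(\sigma_i,\sigma_j)|\le C\phi(\mu).\tag{6}$$

*Proof:* Let $\mathcal F_\ell$ be generated by $G,J,\tau$ and the random numbers used before time $s_0$ and in the next $\ell$ steps. Fix $i$, and put $Y_\ell=\Pr[\sigma_i\ne\sigma_i'\mid\mathcal F_\ell]$. Both runs are exact samplers. Hence $\mathrm E[\sigma_i\mid\mathcal F_\ell]$ and $\mathrm E[\sigma_i'\mid\mathcal F_\ell]$ are their respective posterior means, and these differ by at most $2Y_\ell$.

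Suppose that step $\ell+1$ decimates $j$. Let $y_\pm$ and $y'_\pm$ be the posterior means at $i$ in the two runs after $j$ is set to $\pm1$. Then
$$|y_+-y_-|=\frac{2|\mathrm{Cov}_{\tau_j}(\sigma_i,\sigma_j)|}{\mathrm{Cov}_{\tau_j}(\sigma_j,\sigma_j)}\ge2|\mathrm{Cov}_{\tau_j}(\sigma_i,\sigma_j)|.$$
By (A), all conditional probabilities of undecimated spins are bounded away from 0 and 1. So the outcome $(\sigma_j,\sigma_j')=(-1,-1)$ has conditional probability at least $\kappa$, which implies $\kappa|y_--y'_-|\le2Y_\ell$. If the actual outcome is $(+1,-1)$, then also $|y_+-y'_-|\le2Y_{\ell+1}$. In that case
$$|\mathrm{Cov}_{\tau_j}(\sigma_i,\sigma_j)|\le Y_{\ell+1}+Y_\ell/\kappa.$$
The outcome $(-1,+1)$ is symmetric. Thus the maximum in (6) is at most $C\max_\ell Y_\ell$.

The martingale $\mathbf 1[i\in\Gamma]Y_\ell$ lies in $[0,1]$. Let its mean be $\mu_i$. By Doob's inequality, its maximum has mean at most $\int_0^1\min(1,\mu_i/x)\,dx=\phi(\mu_i)$. Averaging over $i$ and using concavity gives (6). ∎

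Next we show that clustering cannot make the maximum in (6) much less useful than a sum.

**Proposition 5:** There is $\alpha>0$ such that, for each sufficiently small $\delta>0$, the factor graph has the following property with probability tending to one. Let $1\le r\le\alpha\ln(1/\delta)$, let $A$ be any set of at most $\delta N$ variable nodes, and let $w_{ji}\ge0$. Suppose that each $j\in A$ has two different checks such that, for each of them, the paths of length $r$ leaving $j$ through that check satisfy $\sum_Pw_{j,\mathrm{end}(P)}\ge z$. Then
$$\sum_i\max_{j\in A}w_{ji}\ge z|A|/2.$$

*Proof:* See Appendix C. ∎

### B. Nodes with Reliable Influence

Disagreements are rare, so they might occur only at nodes whose influence is atypically small. We therefore construct sets of nodes, known in advance, on which small influence is rarer still.

Assume (S), and assume that $\Lambda(s)>1$ for some $s<1$. The set of such $s$ is open in $[0,1)$, and $q$ is monotone. We may thus fix $s_0\in(0,1)$ at which $\Lambda\triangleq\Lambda(s_0)>1$ and $q$ is differentiable. By Proposition 1,
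$$\mathrm E|m(s)-m(s_0)|\le C\sqrt{s-s_0},\qquad s\ge s_0.\tag{7}$$
Constants may now depend on $s_0$. An event for a branch is called *known* if it is gauge invariant and determined by the branch's data at time $s_0$. Recall that these data include all the times.

**Proposition 6:** Let $\mathcal E$ be a known event of probability $\pi$, and let $r\ge1$ satisfy $\pi\Lambda^r\ge1$. In a branch, let $S(s)$ be the total weight at time $s$ of the descending paths of length $r$ from the root whose final branch satisfies $\mathcal E$. Then the known event $\mathcal Q=\{S(s_0)\ge\pi\chi_r(s_0)/2\}$ satisfies
$$\Pr[\mathcal Q]\ge\kappa,\qquad\Pr\big[\mathcal Q,\ S(s)<\pi\chi_r(s_0)/4\big]\le Cr\sqrt{s-s_0}$$
for all $s\ge s_0$. The constants do not depend on $\mathcal E$ or $r$.

*Proof:* See Appendix D. ∎

Fix $p\ge2$ with $p\alpha\ln\Lambda\ge2$, and an integer $h$ with $2^{h-1}\ge3p$. Constants may depend on $p$ and $h$, but not on the small number $\varepsilon_0$ or the index $k$ below. Put
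$$\varepsilon_k=2^{-k}\varepsilon_0,\quad I_k=(s_0+\varepsilon_k,\,s_0+2\varepsilon_k],\quad\delta_k=\varepsilon_k^p,\quad r_k=\lfloor\alpha\ln(1/\delta_k)\rfloor.$$
The window $I_k$ immediately precedes $I_{k-1}$, and
$$\Lambda^{r_k-h}\ge\kappa\,\varepsilon_k^{-2}.\tag{8}$$

**Proposition 7:** There is $\kappa_1>0$ such that, for all sufficiently small $\varepsilon_0$, one can define *$k$-good* variable nodes of $\mathcal T$, for $k\ge0$, with the following properties.

1. Being $k$-good is determined by the data at time $s_0$, implies $\tau_j\in I_k$, and has probability at least $\kappa\varepsilon_k$ at the root.
2. For $k\ge1$, call $j$ *$k$-exposed* if it has two different checks such that, for each of them, the paths of length $r_k$ leaving $j$ through that check and ending at $(k-1)$-good nodes $i$ satisfy
$$\sum|\mathrm{Cov}_{\tau_j}(\sigma_i,\sigma_j)|\ge\kappa_1/\varepsilon_k.\tag{9}$$
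The probability that the root is $k$-good but not $k$-exposed is at most $\delta_k/200$.

*Proof:* Let $s_1=(1+s_0)/2$, and require $s_0+2\varepsilon_0<s_1$. Call a step $(i,c,i')$ *rigid* if $|J_c|\ge\theta$, $\tau_{i'}>s_1$, and all variables of $c$ other than $i,i'$ have times below $s_0$. Such a step has weight at least $\theta$ throughout $[s_0,s_1]$. A *fork* at $j$ is a complete binary tree of depth $h$ made of rigid steps leading away from $j$. Its two first steps use different checks, and divide its leaves into two halves.

A node is 0-good if its time lies in $I_0$. Let $\mathcal E_0$ be this event for the root of a branch. Given $\mathcal E_{k-1}$, let $\mathcal Q_k$ be the event of Proposition 6 with $\mathcal E=\mathcal E_{k-1}$ and $r=r_k-h$. Call $j$ $k$-good if $\tau_j\in I_k$ and there is a fork at $j$ whose leaf branches all satisfy $\mathcal Q_k$. Let $\mathcal E_k$ be the known event that the root of a branch is $k$-good with a fork inside that branch.

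Since $d_b\ge3$ and $0<s_0<s_1<1$, a fork occurs in a prescribed position of a branch with probability at least $\kappa$. The events $\mathcal Q_k$ at its leaves are independent of each other, of the fork, and of $\tau_j$. Hence $\pi_k\triangleq\Pr[\mathcal E_k]\ge\kappa\varepsilon_k$, with a constant independent of $k$. By (8), the hypothesis $\pi_{k-1}\Lambda^{r_k-h}\ge1$ then holds at every stage when $\varepsilon_0$ is small. This proves 1).

Suppose that each half of a witnessing fork contains a leaf with
$$S(\tau_j)\ge\pi_{k-1}\chi_{r_k-h}(s_0)/4.$$
The ends of the paths counted in $S$ have times in $I_{k-1}$, so they are undecimated at time $\tau_j$. Then (3), (4) and (8) give (9). Otherwise all $2^{h-1}$ leaves of one half satisfy $\mathcal Q_k$ and violate this inequality. Given $\tau_j$, these events are independent. There are boundedly many positions for a fork, so the probability is at most
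$$C\,(Cr_k\sqrt{\varepsilon_k})^{2^{h-1}}.$$
Since $r_k\le C\ln(1/\varepsilon_k)$ and $2^{h-1}\ge3p$, this is at most $\varepsilon_k^p/200$ for small $\varepsilon_0$. ∎

### C. A Necessary Condition

**Theorem 8:** Assume (A) and (S). If $\Lambda(s)>1$ for some $s\in[0,1)$, then $\inf_L\Delta_L\ge\Delta_*>0$. In particular, this is the case if
$$(d_b-1)\,\theta\,\max_{0\le x\le1}(1-x)f'(x)>1.\tag{10}$$

*Proof:* The last statement follows from (5), because $q$ takes every value in $[0,1]$. For the first, suppose that $\Delta_*=0$. Use the parameters of Section IV-B, with $\varepsilon_0$ small. Fix an integer $M\ge1$, and let the second run $\sigma'$ use fresh random numbers in $I_M$.

*Transfer to the graph.* For $0\le k\le M$, approximate $k$-goodness by a property of the time-$s_0$ data in a bounded neighborhood that still implies $\tau_j\in I_k$. Let $\Gamma_k$ be the set of nodes of the finite graph with this property. In the graph, define $k$-exposure using $\Gamma_{k-1}$, the exact covariances, and half the threshold in (9).

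Exposure involves boundedly many nodes. Since $\mathcal T$ is unimodular, an approximation that rarely errs at the root rarely errs at any of them. So for sufficiently accurate approximations and large $n$, Propositions 1 and 7 give $\mathrm E|\Gamma_k|\ge\kappa\varepsilon_kN$ and, for $k\ge1$,
$$\mathrm E|\{j\in\Gamma_k:j\text{ is not }k\text{-exposed}\}|\le\delta_kN/100.\tag{11}$$

*Concentration.* Let $A_k=\{j\in\Gamma_k:\sigma_j\ne\sigma'_j\}$. Because $\Delta_*=0$, both runs are approximated arbitrarily well by local rules. Hence $|A_k|/N$ is approximated arbitrarily well in mean by averages of bounded local functions of $(G,J,\tau,\omega,\omega')$. The random numbers are independent of $(G,J,\tau)$. Together with (F1), this makes the marked neighborhoods of two uniformly chosen nodes asymptotically independent. Such averages therefore have vanishing variance, and
$$(|A_k|-\mathrm E|A_k|)/N\to0\quad\text{in probability}.\tag{12}$$

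*Growth.* We show by downward induction on $k$ that
$$\liminf_{n\to\infty}\mathrm E|A_k|/N\ge\delta_k.\tag{13}$$
In $I_M$ the runs use independent numbers, so each step disagrees with conditional probability at least $\kappa$. Thus $\mathrm E|A_M|\ge\kappa\varepsilon_MN\ge\delta_MN$ when $\varepsilon_0$ is small.

Assume (13) for some $k\ge1$. By (11), (12) and Markov's inequality, the following holds with probability at least $1/2$ for large $n$: the graph satisfies Proposition 5 with $\delta=\delta_k$, and $A_k$ contains a set $A$ of $\lceil\delta_kN/2\rceil$ nodes that are $k$-exposed. Apply Proposition 5 with
$$w_{ji}=|\mathrm{Cov}_{\tau_j}(\sigma_i,\sigma_j)|\,\mathbf 1[i\in\Gamma_{k-1}],\qquad z=\frac{\kappa_1}{2\varepsilon_k}.$$
Proposition 4 with $\Gamma=\Gamma_{k-1}$ then gives
$$C\phi\big(\mathrm E|A_{k-1}|/N\big)\ge\frac{\kappa_1}{16}\,\varepsilon_k^{p-1}.$$
On the other hand, $\phi(\delta_{k-1})\le C\varepsilon_k^p\ln(1/\varepsilon_k)$. For small $\varepsilon_0$ this forces $\mathrm E|A_{k-1}|/N\ge\delta_{k-1}$, which completes the induction. None of the requirements on $\varepsilon_0$ depends on $M$.

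*Contradiction.* By (13) with $k=0$, the two runs differ asymptotically in an expected fraction at least $\delta_0$ of the bits, for every $M$. Choose a local rule $F$ with $\Delta(F)<\delta_0/4$, whose neighborhoods have at most $B$ nodes. Its outputs under $\omega$ and $\omega'$ differ in an expected fraction at most $B\varepsilon_M$. The triangle inequality gives $\delta_0\le\delta_0/2+B\varepsilon_M$, which is false for large $M$. ∎

### D. A Sufficient Condition

**Theorem 9:** Assume (A), and let $\lambda_1=(d_b-1)\theta f'(1)$. If $\lambda_1<1$, then (S) holds and the BPPQ tracks the TPQ. The same is true for $\lambda_1=1$ if the code is check-regular and $|J_c|$ is constant.

*Proof:* See Appendix E. ∎

### E. The Case of Degree-Two Checks

When $f(x)=x$, the left-hand side of (10) equals $\lambda_1$. Proposition 2 and Theorems 8 and 9 then give the following.

**Theorem 10:** Assume (A), and consider the $(d_b,2)$ regular ensemble with $(d_b-1)\mathrm EJ_c^2\le1$. Then (S) holds. The BPPQ tracks the TPQ if $(d_b-1)\theta<1$, whereas $\Delta_*>0$ if $(d_b-1)\theta>1$. For Hamming distortion, tracking holds if and only if $(d_b-1)\theta\le1$.

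*Example 1:* For Hamming distortion, $|J_c|=\theta=1-2D_0(t)$. The $(4,2)$ code satisfies (S) whenever $D_0(t)\ge(1-3^{-1/2})/2\approx0.211$. Within this range, it tracks exactly when $D_0(t)\ge1/3$.

Theorem 10 also has a formulation without codes. Let $\sigma$ follow the free Ising measure on the $d$-regular tree, with $\theta=\tanh\beta$. Take i.i.d. uniform times $\tau_i$, and let $\nu_i$ be the probability that $\sigma_i=+1$ given the times and all earlier spins. Draw $\omega_i$ as in Section III-A, so that $\sigma_i=+1$ exactly when $\omega_i<\nu_i$.

**Theorem 11:** Let $d\ge3$ and $0<\theta\le(d-1)^{-1/2}$. The pairs $(\tau_i,\omega_i)$ are i.i.d. uniform. They determine $\sigma$ almost surely if and only if $(d-1)\theta\le1$.

*Proof:* Take $\mathcal T$ for the $(d,2)$ ensemble with Hamming distortion. By Proposition 1, its pairs $(\tau_i,\omega_i)$ are i.i.d. uniform and independent of $J$, as they are in the finite graph. By martingale convergence, $\Delta_*=0$ exactly when $(J,\tau,\omega)$ determines the root spin.

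Let $g_i$ be the product of the signs of the couplings between the root and $i$. Replace $\sigma_i$ by $g_i\sigma_i$, and replace $\omega_i$ by $1-\omega_i$ where $g_i=-1$. The result is the Ising construction above, and it is independent of the signs. The root spin is unchanged, and all vertices play the same role. Theorem 10 now gives the claim. ∎

### F. Consequences for Degree Distribution Optimization

**Theorem 12:** Assume (A) and (S). If $\Delta_*=0$, and in particular if the BPPQ tracks the TPQ, then
$$R\ge\Big(1-\frac1{d_b}\Big)\theta.\tag{14}$$

*Proof:* By Theorem 8, $(d_b-1)\theta(1-x)f'(x)\le1$ on $[0,1]$. Since $f(0)=0$, (1) gives $\int_0^1(1-x)f'(x)\,dx=1/(Rd_b)$. Integrating the inequality proves (14). ∎

For Hamming distortion, (14) reads $R\ge(1-1/d_b)(1-2D_0(t))$. The rate $1-2D$ is already achieved by storing some source bits and discarding the rest.

*Example 2:* In binary MSE quantization, $|J_c|=\tanh(tU/2)$ with $U$ uniform on $[0,1]$. Hence $\theta=(2/t)\ln\cosh(t/2)$. The operating point with the least random-coding loss in [1] has $t=3.7114$ and $R_0(t)=0.4143$, and there $\theta\approx0.639$. For $d_b\ge10$, an ensemble satisfying (A) and (S) can therefore track only if $R>0.57$.

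## V. Conclusion and Future Work

Under assumption (A), the synchronization conditions make each decimation step asymptotically correct, but do not in general keep the two quantizers together. Tracking has its own threshold, which we have located exactly for checks of degree two. Below the rate (14), an ensemble satisfying (S) cannot track. A distortion guarantee for such an ensemble must therefore rest on something other than agreement with the TPQ under common random numbers.

For larger check degrees, Theorems 8 and 9 leave a gap. We have not proved that $\sup_s\Lambda(s)<1$ suffices for tracking. The non-binary constructions of [1], and iteration counts that grow with $n$, also remain to be treated.

## Appendix: Proofs

### A. Proof of Proposition 1

Fix $s$, and compute messages on $\mathcal T$ from depth $l$, once with the boundary spins hidden and once with them revealed. By (S) and (F2), the two extrinsic values at the root merge in mean square as $l\to\infty$. The difference of their log-likelihood ratios, multiplied by the root spin, is a sum of $d_b$ bounded i.i.d. terms. Each term therefore tends to zero in mean square. So the two versions of every check message merge. The same follows for the conditional mean of any function $g$ of finitely many spins, since it is a continuous function of finitely many check messages. The hidden-boundary versions converge to the values on $\mathcal T$ by martingale convergence.

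In the finite graph, neighborhoods marked with $\sigma,J,\tau$ converge in total variation, by the standard tree approximation [11] and (F1). On a tree-like neighborhood of depth $l$, consider three conditional means of $g$:

- given the graph, the times, and the data inside the neighborhood;
- given all the data at time $s$;
- given all those data and the boundary spins.

These form a martingale. The first and last are the two tree computations above. The mean-square distance from the first to the second is at most that from the first to the last, so it vanishes as $n\to\infty$ and then $l\to\infty$. Integrating over $s$ covers the random times $\tau_j$.

Given $(G,J,\tau,\sigma)$, the $\omega_i$ are independent and uniform on the intervals that produce the $\sigma_i$. These intervals have lengths bounded below. Their endpoints are approximated in mean by the same local functions in the graph and in the tree. This proves 1) and the statements about $\Delta(F)$.

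A BPPQ decision depends directly on a ball with at most $B=B(L)$ nodes. The probability that it starts a chain of $k$ such dependencies with decreasing times is at most $B^k/k!$. Outside this event it is a function of a bounded neighborhood. By (F3), the BPPQ's couplings in that neighborhood equal $J$ with probability tending to one. The BPPQ is thus approximated arbitrarily well by local rules, which proves 2).

Finally, $m(s)$ is a martingale in $s$, which gives the identity in 3). The function $q$ is an increasing limit of polynomials with hidden boundaries, and a decreasing limit of polynomials with revealed ones. It is therefore continuous. Clearly $q(1)=1$, and $q(0)=0$ because no check has degree one. ∎

### B. Proof of Proposition 2

A symmetric message with mean $m$ has MI $\sum_{k\ge1}\gamma_k\mathrm Em^{2k}$, where $\gamma_k=1/(2k(2k-1)\ln2)$. Let $\overline m_l$ and $\underline m_l$ be the variable messages from depth $l$ with revealed and hidden boundaries. The second is a conditional expectation of the first, so
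$$g_{l,k}\triangleq\mathrm E\overline m_l^{2k}-\mathrm E\underline m_l^{2k}\ge0.$$
Their MI gap is $g_l=\sum_k\gamma_kg_{l,k}$.

A check message has $2k$-th moment $\mathrm EJ_c^{2k}\cdot f(\mathrm Em^{2k})$. At a variable node, upgrade the inputs one at a time. They are independent given the spin, so each upgrade adds at most the MI gap of that input. Hence
$$g_{l+1}\le(d_b-1)f'(1)\sum_k\gamma_k\,\mathrm EJ_c^{2k}\,g_{l,k}\le\lambda_2\big[g_l-(1-\bar\theta^2)\gamma_2g_{l,2}\big].$$
This gives $g_l\le\lambda_2^l$. The same argument with $d_b$ inputs bounds the extrinsic gap.

For $\lambda_2\le1$, the recursion also shows that $g_{l,2}\to0$. The inequality $y^4-x^4-4x^3(y-x)\ge(y-x)^4/3$ gives $\mathrm E(\overline m_l-\underline m_l)^4\le3g_{l,2}$, so the messages merge. At $s=0$ we have $\underline m_l=0$. This proves (S). ∎

### C. Proof of Proposition 5

We begin with the standard sparsity estimate for small subgraphs. Let $D$ bound all degrees, and put $\gamma=C_1/\ln(1/\delta)$, which is at most 1 for small $\delta$. We claim that, with probability tending to one, every subgraph with $V\le\sqrt\delta N$ nodes has at most $(1+\gamma)V$ edges.

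Work in the configuration model, and let $k=\lceil(1+\gamma)V\rceil\le2V$. Two given sets of $k$ half-edges on opposite sides are matched to each other with probability $\binom{d_bN}k^{-1}$. The probability of a violation on $V$ nodes is thus at most
$$\binom{N+n}V\,2^{DV}\Big(\frac{2V}{d_bN}\Big)^{(1+\gamma)V}\le\big[C(V/N)^\gamma\big]^V.$$
For large $C_1$, the bracket is at most $Ce^{-C_1/2}\le1/2$. For fixed $V$ it tends to zero, so the sum over $V$ tends to zero. The configuration model is simple with probability bounded away from zero, and the claim follows.

Let $H$ be the union of the paths in the statement. It has at most $D^{2r+1}\delta N$ nodes. Choose $\alpha$ so small that this is at most $\sqrt\delta N$ for small $\delta$, and that $4r\gamma\le1/2$.

Any $k$ edges of $H$ touch at least $k/(1+\gamma)$ nodes. By the fractional form of Hall's theorem, each edge can distribute a mass $1/(1+\gamma)$ between its endpoints so that no node receives more than 1. The bipartite matching polytope is integral. This assignment is therefore the mean of a random matching of edges to endpoints. Orient each matched edge toward its assigned endpoint. Then every in-degree is at most one, and each edge is left unoriented with probability at most $\gamma$.

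For $j\in A$, choose one path from each of its two families, with probabilities proportional to $w_{j,\mathrm{end}(P)}$. With probability at least $1/2$, all their edges, at most $4r$ in number, are oriented. At most one of the two first edges points to $j$. The other points away from $j$, and the in-degree bound then forces its entire path to point away from $j$.

Hence the paths directed away from $j$ have expected total weight at least $z/2$. For some orientation, the sum over $j\in A$ is at least $z|A|/2$. Each node ends at most one directed path of length $r$, so this sum is at most $\sum_i\max_jw_{ji}$. ∎

### D. Proof of Proposition 6

Write $W=W_{s_0}$ and $\chi_r=\chi_r(s_0)\asymp\Lambda^r$. Let $P[\ell,\ell']$ be the part of $P$ from $i_\ell$ to $i_{\ell'}$. Independence gives $\mathrm ES(s_0)=\pi\chi_r$.

Suppose that $i_\ell$ is the last common variable of distinct paths $P$ and $P'$. By (4) and $W\le1$,
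$$W(P)W(P')\le C\,W(P[0,\ell])\,W(P[\ell+1,r])\,W(P'[\ell+1,r]).$$
The three factors and the two terminal events are independent. There are boundedly many choices for the two steps after $i_\ell$. Including the terms with $P=P'$, we get
$$\mathrm ES(s_0)^2\le\pi\chi_r+C\sum_{\ell=0}^{r-1}\chi_\ell\,(\pi\chi_{r-\ell-1})^2\le C(\pi\chi_r)^2,$$
because $\Lambda>1$ and $\pi\Lambda^r\ge1$. The Paley–Zygmund inequality gives $\Pr[\mathcal Q]\ge\kappa$.

For $s\ge s_0$, put
$$\xi_\ell=|K_\ell(s)-K_\ell(s_0)|+|x_\ell(s)-x_\ell(s_0)|+\mathbf 1[s_0\le\tau_{i_\ell}<s],$$
with the last two terms omitted for $\ell=r$. The $K_\ell$ and $x_\ell$ are Lipschitz functions of boundedly many messages. So (7) gives $\mathrm E\xi_\ell\le C\sqrt{s-s_0}$.

The logarithm of $Z^{-2}\prod(1-x_\ell^2)$ has partial derivatives in the $K_\ell$ and $x_\ell$ that are bounded uniformly in $r$. Also, (4) gives $W(P)\le CW(P[0,\ell-1])\,|K_\ell(s_0)|\,W(P[\ell,r])$. When $W(P)>0$, apply the inequality $1-\prod y_\ell\le\sum(1-y_\ell)_+$, valid for $y_\ell\ge0$, to the factors of $W_s(P)/W(P)$. This yields
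$$(W(P)-W_s(P))_+\le C\sum_{\ell=1}^rW(P[0,\ell-1])\,\xi_\ell\,W(P[\ell,r]).$$
In each term, the three factors and the terminal event are independent. Summing over paths,
$$\mathrm E(S(s_0)-S(s))_+\le Cr\sqrt{s-s_0}\;\pi\chi_r.$$
Markov's inequality completes the proof. ∎

### E. Proof of Theorem 9

We have $\lambda_2\le\bar\theta\lambda_1<1$, so (S) holds by Proposition 2. Let $\eta_\ell$ be the mean absolute difference, at step $\ell+1$, between the exact marginal and the BP marginal computed from the TPQ's decisions and the BPPQ's couplings. Put $\eta=N^{-1}\sum_\ell\eta_\ell$. The martingale comparison in Appendix A, together with Proposition 2, (F2) and (F3), gives
$$\limsup_{n\to\infty}\eta\le C\lambda_2^{L/2}.\tag{15}$$

The half log-likelihood ratio leaving check $c$ is $\operatorname{artanh}(J_c\prod m_k)$. It is $|J_c|$-Lipschitz in the half log-likelihood ratio of each undecimated input. It changes by at most $C|J_c|$ when a decimated input is flipped. Let $X_j$ be the sum of $\prod|J_c|$ over the non-backtracking walks from $j$ of lengths 1 to $L$ whose subsequent variables are undecimated. Flipping the decisions on a set $A$ then changes the BP marginals of the undecimated nodes by at most $C\sum_{j\in A}X_j$ in total.

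Let $A_\ell$ be the set of disagreements after $\ell$ steps, and let $\mu_\ell=\mathrm E|A_\ell|/N$. The next node is uniform among those remaining, so
$$\mu_{\ell+1}-\mu_\ell\le\frac1N\Big[\eta_\ell+\frac C{N-\ell}\,\mathrm E\sum_{j\in A_\ell}X_j\Big].\tag{16}$$

Suppose first that $\lambda_1<1$. We may enlarge $X_j$ by ignoring decimation. On a branch it then obeys
$$X^{(l+1)}=\sum_c|J_c|\sum_k\big(1+X_k^{(l)}\big),\qquad X^{(0)}=0,$$
where $c$ runs over the child checks and $k$ over their child variables. The variable $X^{(1)}$ is bounded and has mean $\lambda_1$. Choose $B$ with $(1+B)\lambda_1<B$, and then $\zeta_0>0$ small. Induction gives, for all $0\le\zeta\le\zeta_0$,
$$\mathrm Ee^{\zeta X^{(l+1)}}\le\mathrm Ee^{(1+B)\zeta X^{(1)}}\le e^{B\zeta}.$$
The sum at the root of $\mathcal T$ is dominated by two independent branch sums. Thus, for a uniformly chosen $j$ and large $n$, we have $\mathrm Ee^{\zeta_0X_j}\le C$, with $C$ independent of $L$. Jensen's inequality, conditional on $j\in A_\ell$, gives $N^{-1}\mathrm E\sum_{j\in A_\ell}X_j\le C\phi(\mu_\ell)$.

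Fix $\epsilon>0$. For $\ell\le(1-\epsilon)N$, (16) becomes
$$\mu_{\ell+1}-\mu_\ell\le\big[\eta_\ell+C_\epsilon\phi(\mu_\ell)\big]/N.$$
We finish by Osgood's argument. Consider a block of at most $N/(2C_\epsilon)$ steps starting from a value $\mu$, and let $\mu+\eta\le y<1$ with $y>0$. The tangent bound $\phi(x)\le y+x\ln(1/y)$ and Gronwall's inequality show that the block ends at a value at most $2\sqrt y$. The number of blocks does not depend on $L$. By (15), $\limsup_L\Delta_L\le\epsilon$, and $\epsilon$ was arbitrary.

Now let $\lambda_1=1$, with regular checks and constant $|J_c|$. Then $X_j\le2L$, so (16) gives $\mu_{\lfloor s_1N\rfloor}\le\eta e^{CLs_1}$ for $s_1\le1/2$. By (15), for a sufficiently small fixed $s_1>0$ this vanishes as $n\to\infty$ and then $L\to\infty$. After that point, the walks avoid the first $\lfloor s_1N\rfloor$ nodes except possibly at their start. This multiplies the mean of $X^{(1)}$ by $1-s_1$, and the preceding argument applies to the remaining steps. ∎
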